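# A One-Step Proof of Ergodicity for Adaptive MCMC under Diminishing Adaptation and Containment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Roberts and Rosenthal that an adaptive MCMC algorithm satisfying Diminishing Adaptation and Containment converges to its target in total variation. The proof uses no coupling, and compares the algorithm only at consecutive times. Under the same two conditions, the method also gives the weak law of large numbers for bounded functions.

## 1. Introduction.

An adaptive Markov chain Monte Carlo (MCMC) algorithm uses its own past output to select its next transition kernel. Even when every available kernel preserves the target distribution $\pi$, this feedback can lead the algorithm to the wrong limit, so convergence needs a separate proof.

Such proofs were given by Haario et al. (2001) for the Adaptive Metropolis algorithm, and for wider classes of algorithms by Atchadé and Rosenthal (2005) and Andrieu and Moulines (2006). Roberts and Rosenthal (2007) then showed that two conditions suffice. Successive kernels should become close to each other (*Diminishing Adaptation*), and the convergence time of the current kernel from the current state should stay bounded in probability (now called *Containment*).

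Their proof couples the algorithm, over a long window of time, to a chain whose adaptation has been frozen. That approach was developed further by Atchadé and Fort (2010), Brown and Rosenthal (2024), and Chotard (2026). The simplest earlier arguments known to us keep the window but replace the coupling by a telescoping sum; see Andrieu and Thoms (2008), Atchadé et al. (2011), and Fort et al. (2011). Of these, Andrieu and Thoms (2008) is the closest to the present work.

Here we remove the window as well. Let $L_k$ be the limiting distance from $\pi$ when the output of the algorithm is given $k$ extra steps of its current kernel. One step of the algorithm shows that, under Diminishing Adaptation, $L_{k+1}=L_k$. Containment shows that $L_k\to0$. Hence $L_0=0$, which is the theorem.

We first fix notation and record two standard inequalities (Section 2). We then prove the ergodicity theorem (Section 3), apply the same idea to averages of bounded functions (Section 4), and compare the argument with earlier ones (Section 5).

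## 2. Preliminaries.

Let $\pi$ be a probability distribution on a measurable space $(\mathcal X,\mathcal F)$. Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be Markov kernels on $\mathcal X$ with $\pi P_\gamma=\pi$, where as usual $P_\gamma(x,B)$ is jointly measurable in $(x,\gamma)$. We write $Pf(x)=\int f(y)\,P(x,dy)$, and $P^0$ for the identity kernel.

An adaptive algorithm is a process $(X_n,\Gamma_n)_{n\ge0}$ on $\mathcal X\times\mathcal Y$, with natural filtration $(\mathcal G_n)$, such that $X_{n+1}$ has conditional distribution $P_{\Gamma_n}(X_n,\cdot)$ given $\mathcal G_n$. Since $\Gamma_n$ is $\mathcal G_n$-measurable, this means that

$$\mathbf E[h(X_{n+1},\Gamma_n)\mid\mathcal G_n]\;=\;\int h(y,\Gamma_n)\,P_{\Gamma_n}(X_n,dy)\tag{1}$$

for all bounded measurable $h$. The rule producing $\Gamma_{n+1}$ is arbitrary, and need not be Markovian. Starting values $X_0=x_*$ and $\Gamma_0=\gamma_*$ are fixed throughout, and all probabilities refer to the run from those values.

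Let $\|\mu-\nu\|=\sup_{B\in\mathcal F}|\mu(B)-\nu(B)|$, and set

$$D_n=\sup_{x\in\mathcal X}\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\|,\qquad M_\epsilon(x,\gamma)=\inf\{m\ge1:\|P_\gamma^m(x,\cdot)-\pi\|\le\epsilon\},$$

with $\inf\emptyset=\infty$. As in Roberts and Rosenthal (2007), $D_n$ and $M_\epsilon(X_n,\Gamma_n)$ are understood to be random variables. The two conditions are:

- **Diminishing Adaptation:** $D_n\to0$ in probability. Since $0\le D_n\le1$, this is the same as $\mathbf E[D_n]\to0$.
- **Containment:** for each $\epsilon>0$, $\ \sup_n\mathbf P[M_\epsilon(X_n,\Gamma_n)>k]\to0$ as $k\to\infty$.

For probability measures $\mu,\nu$ and measurable $f:\mathcal X\to[0,1]$, the formula $\mu(f)=\int_0^1\mu\{f>t\}\,dt$ gives

$$|\mu(f)-\nu(f)|\;\le\;\|\mu-\nu\|.\tag{2}$$

We need two standard consequences of (2), which we prove for completeness.

**Lemma 1.** *Let $f:\mathcal X\to[0,1]$ be measurable. For all $k,n\ge0$, $x\in\mathcal X$, $\gamma\in\mathcal Y$ and $\epsilon>0$:*

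*(a) $|P^k_{\Gamma_{n+1}}f(x)-P^k_{\Gamma_n}f(x)|\le kD_n$;*

*(b) $|P^k_\gamma f(x)-\pi(f)|\le\epsilon+\mathbf 1\{M_\epsilon(x,\gamma)>k\}$.*

**Proof.** For (a), write $P=P_{\Gamma_{n+1}}$ and $Q=P_{\Gamma_n}$. The case $k=0$ is trivial. In the identity

$$P^{k+1}f-Q^{k+1}f\;=\;P(P^kf-Q^kf)+(P-Q)Q^kf,$$

the first term is at most $kD_n$ in absolute value by induction, and the second is at most $D_n$ by (2).

For (b), if $m=M_\epsilon(x,\gamma)\le k$, apply (2) to the measures $P^m_\gamma(x,\cdot)$ and $\pi$ and the function $P_\gamma^{k-m}f$, whose mean under $\pi$ is $\pi(f)$. Otherwise, note that the left side is at most 1. ∎

## 3. Ergodicity.

The following is Theorem 13 of Roberts and Rosenthal (2007). (We use the numbering of their technical report; it is Theorem 2 in the journal version.)

**Theorem 2.** *If Diminishing Adaptation and Containment hold, then $\|\mathcal L(X_n)-\pi\|\to0$ as $n\to\infty$.*

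**Proof.** For $k\ge0$, let

$$\mu_{n,k}(B)=\mathbf E\big[P^k_{\Gamma_n}(X_n,B)\big],\qquad L_k=\limsup_{n\to\infty}\|\mu_{n,k}-\pi\|.$$

Since $\mu_{n,0}=\mathcal L(X_n)$, we must show that $L_0=0$.

By (1), $\mu_{n,k+1}(B)=\mathbf E[P^k_{\Gamma_n}(X_{n+1},B)]$. Replacing $\Gamma_n$ by $\Gamma_{n+1}$ in this expression gives $\mu_{n+1,k}(B)$. So, by Lemma 1(a),

$$\|\mu_{n,k+1}-\mu_{n+1,k}\|\;\le\;k\,\mathbf E[D_n]\;\longrightarrow\;0\qquad(n\to\infty).\tag{3}$$

Thus $L_{k+1}=L_k$ for every $k$. By Lemma 1(b), therefore,

$$L_0\;=\;L_k\;\le\;\epsilon+\sup_n\mathbf P[M_\epsilon(X_n,\Gamma_n)>k].$$

Let $k\to\infty$, and then $\epsilon\to0$. ∎

Their result for uniformly converging kernels (their Theorem 5) is a special case:

**Corollary 3.** *Suppose Diminishing Adaptation holds, and that for each $\epsilon>0$ there is $N\ge1$ with $\sup_{x,\gamma}\|P^N_\gamma(x,\cdot)-\pi\|\le\epsilon$. Then $\|\mathcal L(X_n)-\pi\|\to0$.*

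**Proof.** Here $M_\epsilon\le N$ everywhere, so Containment holds. ∎

The two hypotheses play separate roles in the proof of Theorem 2. Diminishing Adaptation alone makes the sequence $(L_k)$ constant, and Containment alone makes it tend to zero. A two-state example, of the type used by Andrieu and Moulines (2006), shows the second property without the first.

**Example 4.** Let $\pi$ be uniform on $\mathcal X=\{0,1\}$, and for $\gamma\in\{1/4,\,1/2\}$ let $P_\gamma$ change the state with probability $\gamma$. Then $P^k_\gamma(x,\{x\})=\frac12+\frac12(1-2\gamma)^k$ for $k\ge1$, so Containment holds.

Take $\Gamma_n=1/4$ when $X_n=0$, and $\Gamma_n=1/2$ when $X_n=1$. Then $D_n=1/4$ whenever the state changes, so Diminishing Adaptation fails. The process $(X_n)$ is a Markov chain with $\mathbf P[X_n=0]\to2/3$. Hence $L_0=1/6$, although $L_k=2^{-k}/3$ for all $k\ge1$. ∎

## 4. Laws of Large Numbers.

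The same method applies to time averages. Part (a) below contains Theorem 23 of Roberts and Rosenthal (2007), which assumes the hypotheses of Corollary 3. The extension to Containment is also known (see e.g. Brown and Rosenthal, 2024). Part (b) contains the strong law for simultaneously uniformly ergodic kernels in Laitinen and Vihola (2024, Theorem 9(ii)).

**Theorem 5.** *Let $g:\mathcal X\to\mathbf R$ be bounded and measurable.*

*(a) If Diminishing Adaptation and Containment hold, then $\frac1n\sum_{i=1}^ng(X_i)\to\pi(g)$ in probability.*

*(b) Suppose instead that, for each $\epsilon>0$, with probability 1,*

$$\lim_{n\to\infty}\frac1n\sum_{i=1}^nD_i=0\qquad\text{and}\qquad\lim_{k\to\infty}\,\limsup_{n\to\infty}\,\frac1n\sum_{i=1}^n\mathbf 1\{M_\epsilon(X_i,\Gamma_i)>k\}=0.$$

*Then $\frac1n\sum_{i=1}^ng(X_i)\to\pi(g)$ with probability 1.*

**Proof.** After an affine change, we may take $0\le g\le1$. Let

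$$Z_{i,k}=P^k_{\Gamma_i}g(X_i),\qquad S_{n,k}=\frac1n\sum_{i=1}^nZ_{i,k}-\pi(g).$$

We must show that $S_{n,0}\to0$.

Fix $k$, and put $\xi_i=P^k_{\Gamma_i}g(X_{i+1})-Z_{i,k+1}$. Then $\xi_i$ is $\mathcal G_{i+1}$-measurable, $|\xi_i|\le1$, and $\mathbf E[\xi_i\mid\mathcal G_i]=0$ by (1). The martingale $\sum_{i=1}^n\xi_i/i$ is bounded in $L^2$, so it converges almost surely. By Kronecker's lemma, $\frac1n\sum_{i=1}^n\xi_i\to0$ almost surely, and by boundedness also in $L^1$.

Lemma 1(a) gives $|Z_{i+1,k}-Z_{i,k+1}-\xi_i|\le kD_i$. Averaging over $i$, and using $|Z_{n+1,k}-Z_{1,k}|\le1$, we obtain

$$|S_{n,k}-S_{n,k+1}|\;\le\;\frac1n+\frac kn\sum_{i=1}^nD_i+\Big|\frac1n\sum_{i=1}^n\xi_i\Big|.\tag{4}$$

Also, Lemma 1(b) gives

$$|S_{n,k}|\;\le\;\epsilon+\frac1n\sum_{i=1}^n\mathbf 1\{M_\epsilon(X_i,\Gamma_i)>k\}.\tag{5}$$

In case (a), the right side of (4) tends to 0 in $L^1$, so $\limsup_n\mathbf E|S_{n,k}|$ does not depend on $k$. By (5) it is at most $\epsilon+\sup_i\mathbf P[M_\epsilon(X_i,\Gamma_i)>k]$. Letting $k\to\infty$ and then $\epsilon\to0$ shows that $\mathbf E|S_{n,0}|\to0$.

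In case (b), with probability 1 the right side of (4) tends to 0 for every $k$, so $\limsup_n|S_{n,k}|$ does not depend on $k$. Apply (5), let $k\to\infty$, and then let $\epsilon\to0$ along a sequence. This shows that $S_{n,0}\to0$ with probability 1. ∎

**Remark.** The splitting in (4) into boundary, adaptation and martingale terms follows Andrieu and Moulines (2006). They apply it to a solution of Poisson's equation. Here it is applied to the bounded function $P^k_\gamma g$, so no such solution is needed.

## 5. Discussion.

The earlier proofs of Theorem 2 described in the Introduction all estimate the distance between $\mathcal L(X_{n+N})$ and the frozen law $\mu_{n,N}$, across a window of $N$ iterations.

Roberts and Rosenthal (2007) isolate an event on which every adaptation in the window is small. They build a second chain by successive conditional couplings, and then couple its endpoint to a draw from $\pi$. The formal construction of such couplings takes some care (Roberts and Rosenthal, 2013). The proof in Section 3 needs no such event, second chain, or enlarged probability space.

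Atchadé et al. (2011) and Fort et al. (2011) avoid coupling by means of an $N$-step comparison lemma. It bounds the distance between the conditional law of $X_{n+N}$ and $P^N_{\Gamma_n}(X_n,\cdot)$ in terms of the distances from $P_{\Gamma_n}$ to all the later kernels in the window.

Andrieu and Thoms (2008) instead telescope over the time at which adaptation is frozen. In our notation and setting, their argument amounts to

$$\|\mathcal L(X_{n+N})-\pi\|\;\le\;\|\mu_{n,N}-\pi\|+\sum_{j=0}^{N-1}\|\mu_{n+j,\,N-j}-\mu_{n+j+1,\,N-j-1}\|,\tag{6}$$

followed by a bound on each summand and a choice of window that makes both parts small. The measures $\mu_{n,k}$, and the comparison of neighbouring ones in (3), should therefore be credited to that approach.

Our contribution is the identity $L_{k+1}=L_k$, obtained by letting $n\to\infty$ immediately after one step. It takes the place of the $N$-step comparison, so there is no window to choose and no sum of errors to control. The saving is naturally smaller relative to (6) than relative to the coupling proof. The same device also replaces the blocking and coupling argument that Roberts and Rosenthal use for the weak law.

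Taking the limit so early does discard information about rates. For finite-time bounds, or for the growing windows with which Fort et al. (2011) treat some algorithms violating Containment, one should keep a bound such as (6). Theorem 2 requires neither.
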